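# On the number of communicating layers that multiplex control needs to reject polynomial disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex integral protocol rejects polynomial disturbances of degree $m-1$ using $m+1$ layers, each with its own communication graph. We ask how many of these graphs must be non-empty. We study $N$ integrator agents and a leader, with linear diffusive couplings, freely chosen graphs and $m\ge3$. If stability must survive any increase of the coupling strength, at least four layers must communicate. Four suffice exactly when $N\ge m-2$, and the weights can then be taken nonnegative. If only stability is required and weights of both signs are allowed, three layers are necessary, and they suffice exactly when $N\ge m-1$. With nonnegative weights, a three-layer design needs exponentially many agents in $m$, and an undirected design needs more than $\log_4(m+1)$ communicating layers. After a rescaling of the gains, the designs also work for Lipschitz nonlinear agents with sufficiently small heterogeneous delays. An explicit example is given.

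## I. Introduction

Integral action is the standard way to remove persistent disturbances from a network. To cancel an unknown polynomial of degree $m-1$, each agent runs a chain of $m$ integrators. In the multiplex architecture of Xie and Russo [1], [2], the agent and each of its integrators receive a coupling signal from a separate communication layer, and the $m+1$ layers may have different topologies.

In this context, we ask whether a layer can have no links at all. Its integrators would remain in place, but would only integrate the output of the layer above. For a single agent this is impossible, because a Hurwitz polynomial has no zero coefficient. We show that, in a large enough directed network, all but four layers can be empty, whatever the value of $m$.

*Related works:* multiplex PI control with different proportional and integral graphs is studied in [3]. The closest works are [1], [2], which treat any $m$ and give contraction conditions for nonlinear networks with delays. It is noted in [2, Remark 5] that the freedom in the topologies can reduce control interventions. For integrator agents, however, these contraction conditions require feedback in every layer (Remark 1). The distributed integral controller in [4] and the high-order consensus protocols in [5] use multiples of one Laplacian, which also excludes empty layers. Algebraically, our question concerns Hurwitz matrix polynomials with many zero coefficients. Stability tests for matrix polynomials are given in [6], [7]. Pole placement by static output feedback is studied for generic plants in, e.g., [8], but our plant is not generic and our main design has sign constraints. We are not aware of earlier results on the minimum number of non-empty layers for general $m$.

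*Statement of contributions:* for $m\ge 3$, linear diffusive couplings and graphs chosen by the designer:

1. we find the minimum number of communicating layers for integrator agents, with and without infinite gain margin, and the exact network size from which each minimum is attained;
2. for nonnegative weights, we prove an exponential lower bound on the size of a three-layer network and a logarithmic lower bound on the number of undirected layers;
3. we show that the rescaled designs achieve Input-Output Stability in the sense of [1] for Lipschitz agents and small heterogeneous time-varying delays.

## II. Mathematical preliminaries

A nonzero real polynomial is *Hurwitz* if all its zeros have negative real part. A monic Hurwitz polynomial has positive coefficients. We write $\mu$ for the matrix measure induced by a norm and $D^+$ for the upper Dini derivative.

Nodes $1,\dots,N$ are agents and node $N+1$ is the leader. Let $v_1,\dots,v_N$ be the standard basis of $\mathbb R^N$ and let $v_{N+1}=0$. A *link* $i\to j$, with $i\le N$ and $j\ne i$, means that agent $i$ listens to node $j$; we say that $i$ *owns* the link. Parallel links are allowed.

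The *Laplacian* of a set of weighted links is the sum of $a\,v_i(v_i-v_j)^{\mathsf T}$ over its links $i\to j$, where $a$ is the weight of the link. Every real $N\times N$ matrix is of this form. If the weights are nonnegative, Gershgorin's theorem shows that every nonzero eigenvalue has positive real part. A *tree* is a choice of one link owned by each agent such that, following these links, every agent reaches the leader.

**Lemma 1** (matrix-tree theorem, see [9]). *The determinant of a Laplacian is the sum, over all trees, of the product of the weights in the tree. The weights may be polynomials.*

The next lemma is the form of [10, Theorem 2.4] used in [2].

**Lemma 2.** *Let $V\ge0$ be continuous on $[t_0-\tau,\infty)$ and satisfy*
$$D^+V(t)\le-aV(t)+b\sup_{[t-\tau,t]}V+c,\qquad t\ge t_0,$$
*with $a>b\ge0$ and $c\ge0$. Then $V(t)\le e^{-\lambda(t-t_0)}\sup_{[t_0-\tau,t_0]}V+c/(a-b)$, where $\lambda>0$ solves $\lambda-a+be^{\lambda\tau}=0$.*

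## III. System description and problem formulation

As in [1], the agents obey
$$\dot x_i=f_i(x_i,t)+u_i+\bar d_i(t)+w_i(t),\qquad y_i=g_i(x_i),\tag{1}$$
where $x_i\in\mathbb R^n$, $g_i$ is Lipschitz, $\bar d_i$ is an unknown polynomial of degree at most $m-1$, and $w_i$ is bounded and piecewise continuous. The desired solution satisfies $\dot x_i^*=f_i(x_i^*,t)$. We set $e_i=x_i-x_i^*$ and $e_{N+1}=0$. The multiplex protocol is
$$u_i=h_{i,0}+r_{i,1},\qquad \dot r_{i,k}=h_{i,k}+r_{i,k+1}\quad(1\le k\le m),\tag{2}$$
with $r_{i,m+1}=0$. We take the diffusive couplings
$$h_{i,k}(t)=\sum_{j\ne i}a_{ij}^k\big(e_j(t-\tau_{ij}(t))-e_i(t-\tau_{ij}(t))\big),\tag{3}$$
with continuous delays $\tau_{ij}(t)\in[0,\tau_{\max}]$.

Let $L_k$ be the Laplacian of layer $k$, whose weights are the $a_{ij}^k$. We call $(L_0,\dots,L_m)$ a *design* and put
$$Q(s)=\sum_{k=0}^m s^{m-k}L_k,\qquad p_\kappa(s)=\det\big(s^{m+1}I+\kappa Q(s)\big).\tag{4}$$
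For scalar integrator agents ($f_i=0$) without delays, $p_\kappa$ is the closed-loop characteristic polynomial when all weights are multiplied by the coupling strength $\kappa$.

**Definition 1.** Layer $k$ is *active* if $L_k\neq0$ and *silent* otherwise. A design:

- is *stabilising* if $p_1$ is Hurwitz;
- has *infinite gain margin* if $p_\kappa$ is Hurwitz for all $\kappa\ge1$;
- is *cooperative* if all its weights are nonnegative;
- is *undirected* if it is cooperative and every $L_k$ is symmetric.

Our goal is to minimise the number of active layers.

**Remark 1.** For scalar integrator agents without delays, condition C2 of [1], [2] makes each diagonal block of the closed-loop matrix Hurwitz. The $i$-th block has characteristic polynomial $s^{m+1}+\sum_k(L_k)_{ii}s^{m-k}$, so every agent must own a link in every layer. Similarly, suppose that $L_k=c_kL$ for one Laplacian $L$ with nonnegative weights. By the Perron–Frobenius theorem $L$ has a real eigenvalue $\lambda$. Then $s^{m+1}+\lambda\sum_kc_ks^{m-k}$ divides $p_1$, and again no layer can be silent.

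## IV. Technical results

### A. The minimum number of active layers

**Proposition 1.** *Let $m\ge3$.*

*(i) In every stabilising design, layers $0$, $m-1$ and $m$ are active. If the design has infinite gain margin, layer $1$ is active too.*

*(ii) A design with infinite gain margin and only four active layers exists if and only if $N\ge m-2$. In that case it can be chosen cooperative.*

*(iii) A stabilising design with real weights and only three active layers exists if and only if $N\ge m-1$.*

**Remark 2.** The polynomial $p_1$ also governs the high-order consensus system $e^{(m+1)}=-\sum_kL_ke^{(m-k)}$. Hence $N\ge m-2$ integrators of order $m+1$ can follow a leader using static cooperative feedback from relative positions, relative velocities and the two highest relative derivatives in the state.

**Remark 3.** A large network can be split into groups of between $m-2$ and $2m-5$ agents. Apply (ii) to each group, with an agent of the previous group acting as its leader. Then $Q$ is block triangular, so the whole design has infinite gain margin. Each agent listens to at most $2m-5$ nodes, and only the first group hears the true leader.

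Both existence statements rest on the next lemma. Its proof creates stable zeros one at a time, as in the Fisher–Fuller theorem [11] and in [12]. It also encodes a sum over paths in a determinant, in the spirit of [13]. The main task is to order the links so that none raises the degree by more than one, although the powers $s^2,\dots,s^{m-2}$ are unavailable.

**Lemma 3.** *If $m\ge3$ and $N\ge m-2$, there is a cooperative design, silent outside layers $0,1,m-1,m$, for which $\det Q$ is Hurwitz of degree $mN$.*

*Proof.* A link in layer $k$ has *order* $m-k$, and $i\to j\,[o]$ denotes a link of order $o$. The available orders are $0,1,m-1,m$. Call a link *high* if its order is $m-1$ or $m$, and *raised* if its order is $1$ or $m$.

We use only *forward* links $i\to j$ with $i<j$ and *return* links $i\to1$. A *selection* consists of a path of forward links from $1$ to $N+1$, together with one return link for each agent off this path. Every selection is a tree. Define
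$$W(s)=\sum_{\text{selections}}\ \prod_{\text{links}}(\text{weight})\,s^{\text{order}}.$$
A selection with $n_H$ high links and $n_R$ raised links contributes a term of degree
$$(m-1)n_H+n_R,\qquad 0\le n_R\le N.\tag{5}$$
All weights will be positive, so $\deg W$ depends only on which links are present.

*Step 1: ordering the links.* Start with $i\to i+1\,[0]$ for $1\le i\le N$ and $i\to1\,[1]$ for $2\le i\le N$. There is one selection, and it has degree $0$.

For $q=2,\dots,N$, *round $q$* inserts the following links one at a time:

- (a) $1\to q\,[0]$, which is already present if $q=2$;
- (b) $q\to j\,[0]$ for $j=q+2,\dots,N+1$;
- (c) $q\to N+1\,[1]$;
- (d) $1\to q\,[1]$;
- (e) $i\to q\,[m]$ for $i=2,\dots,q-1$;
- (f) $q\to1\,[m-1]$.

Round $N+1$ consists of (a), (d) and (e) with $q=N+1$. Round $N+2$ inserts $1\to N+1\,[m-1]$ and then $1\to j\,[m]$ for $j=N+1,N,\dots,2$.

During round $q$, call a selection *full* if $n_H=q-2$.

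*Claim.* Throughout round $q$, every selection has $n_H\le q-2$. The largest $n_R$ among full selections is $0$ after the first item of the round. It grows by one with each later insertion other than (f), and it ends at $N$.

First let $q\le N+1$, and consider the round before (f). Only agents $2,\dots,q-1$ own high links. Thus $n_H\le q-2$, and in a full selection each of these agents uses a high link. All links owned by agent $1$, and all high forward links, end at a node numbered at most $q$. The path of a full selection therefore visits $q$. Its parts before and after $q$ can be chosen independently, so we count their raised links separately.

- *Agents $1,\dots,q-1$.* Those off the path use return links of order $m-1$, which are not raised. The largest count is $0$ after (a) and $1$ after (d). After $i\to q\,[m]$ is inserted, the count is at most $i$, because the path before $q$ stays in $\{1,\dots,i\}$. The path $1\to2\to\dots\to i\to q$ attains $i$, using raised links from earlier rounds. The final count is $q-1$.
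- *Agents $q,\dots,N$, if $q\le N$.* Agents beyond $q$ own only their initial links. The path thus goes from $q$ to some $j$ and then follows links of order $0$. The $j-q-1$ skipped agents use raised return links. The largest count starts at $0$ and grows by one with each insertion in (b) and (c), ending at $N-q+1$.

The two final counts add up to $N$.

Now consider a selection using the link (f). Its path avoids $q$, so it jumps from a node below $q$ to a node above $q$. The link making this jump is neither high nor owned by agent $1$. Hence one of the agents $2,\dots,q$ does not use a high link, and $n_H\le q-2$ still holds.

In round $N+2$, a selection is full when all its links are high. After the first insertion the only such selection has $n_R=0$. After $1\to j\,[m]$ is inserted, agents $2,\dots,j-1$ are off the path of every full selection, so $n_R\le N+2-j$. The path $1\to j\to j+1\to\dots\to N+1$ with links of order $m$ attains this bound. This proves the claim.

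By (5), $\deg W=(m-1)(q-2)+N$ at the end of round $q$. In a round $q\ge3$, selections that are not full have degree at most $(m-1)(q-3)+N$, the value reached in the previous round. The first insertion therefore raises $\deg W$ by $\max\{0,m-1-N\}\le1$. By the claim, every other insertion, in any round, raises it by at most one. The final degree is $mN$.

*Step 2: choosing the weights.* Give the initial links weight $1$, so that $W=1$. Inserting a link of weight $\varepsilon$ replaces $W$ by $W+\varepsilon U$, where $U$ has nonnegative coefficients and $\deg U\le\deg W+1$.

Suppose that $W$ is Hurwitz. As $\varepsilon\to0^+$, exactly $\deg W$ zeros of $W+\varepsilon U$ tend to those of $W$. If there is one more zero, it tends to infinity. It is then real, since nonreal zeros come in conjugate pairs, and negative, since the coefficients are nonnegative. So $W+\varepsilon U$ is Hurwitz for small $\varepsilon>0$. By induction, there are positive weights for which the final $W$ is Hurwitz.

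*Step 3: suppressing the other trees.* Multiply the weight of each forward link $i\to j$ by $\delta^{j-i}$, with $\delta>0$. In any tree, the path from $1$ to $N+1$ contains no return link, so it contributes the factor $\delta^N$. If the tree is not a selection, it has a further forward link and hence a further factor $\delta$. By Lemma 1,
$$\delta^{-N}\det Q=W+O(\delta)$$
coefficientwise. Since $\deg\det Q\le mN=\deg W$, the polynomial $\det Q$ is Hurwitz of degree $mN$ for small $\delta$. ∎

*Proof of Proposition 1.* (i) The coefficients of $s^{(m+1)N-1}$, $s$ and $1$ in $p_1$ are
$$\operatorname{tr}L_0,\qquad \operatorname{tr}\big(\operatorname{adj}(L_m)L_{m-1}\big),\qquad\det L_m.\tag{6}$$
They must be positive, so layers $0$, $m-1$ and $m$ are active.

Suppose that the gain margin is infinite and $L_1=0$. We use a Newton polygon argument. Write
$$\Phi(\xi,z)=\det\Big(\xi I+L_0+\sum_{k\ge2}z^kL_k\Big)=\sum_{i,j}c_{ij}\xi^iz^j,$$
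and note that $c_{i1}=0$ for all $i$. Since $p_\kappa(s)=\kappa^Ns^{mN}\Phi(s/\kappa,1/s)$, we have
$$\Phi\big(1/(\kappa z),z\big)\ne0\qquad\text{for }\operatorname{Re}z>0,\ \kappa\ge1.\tag{7}$$
Let $i_0$ be the least $i$ with $c_{i0}\ne0$. It exists because $c_{N0}=1$.

*Case $i_0=0$.* Let $\kappa\to\infty$ in (7). By Hurwitz's theorem on limits of analytic functions, $\Phi(0,z)$ has no zero with $\operatorname{Re}z>0$. It has a nonzero constant term and no linear term, so the reciprocals of its zeros sum to $0$. All its zeros are therefore imaginary, and it is an even polynomial. But its coefficients of $z^{mN-1}$ and $z^{mN}$ are the last two numbers in (6), which are both positive. This is a contradiction.

*Case $i_0>0$.* Write $b=i_0-i$. Nonzero terms with $b>0$ exist, because $c_{0,mN}=\det L_m>0$, and they all have $j\ge2$. Let $\alpha\in(0,1)$ be the maximum of $b/(b+j)$ over these terms. With $z=\kappa^{-\alpha}\zeta$ and $\xi=1/(\kappa z)$,
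$$\xi^{-i_0}\Phi(\xi,z)=\sum_{i,j}c_{ij}\,\kappa^{(1-\alpha)b-\alpha j}\,\zeta^{b+j}.$$
In every nonzero term the exponent of $\kappa$ is at most $0$. It vanishes only for $b=j=0$ and for the terms attaining $\alpha$. The latter have distinct values of $b+j$, all at least $3$.

The limit as $\kappa\to\infty$ is thus a nonconstant polynomial with a nonzero constant term and no terms in $\zeta$ or $\zeta^2$. By (7), it has no zero with $\operatorname{Re}\zeta>0$. The reciprocals of its zeros sum to $0$, so they are imaginary. By Newton's identities their squares also sum to $0$, which is impossible.

(ii) *Necessity.* By (i), the active layers are $0,1,m-1,m$. Hence $p_1(s)\equiv\det(L_m+sL_{m-1})$ modulo $s^{m-1}$. The coefficient of $s^{m-2}$ is positive, so $N\ge m-2$.

*Sufficiency.* Take the design of Lemma 3. The leading coefficient of $\det Q$ is $\det L_0\neq0$, so the eigenvalues $\lambda_i$ of $L_0$ have positive real part. As $\kappa\to\infty$,
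$$\kappa^{-N}p_\kappa(s)\to\det Q(s),\qquad \kappa^{-(m+1)N}p_\kappa(\kappa z)\to z^{mN}\det(zI+L_0).$$
So $mN$ zeros of $p_\kappa$ tend to those of $\det Q$, and the other $N$ equal $\kappa(-\lambda_i+o(1))$. Thus $p_\kappa$ is Hurwitz for all $\kappa\ge\kappa_0$, for some $\kappa_0>0$. Multiplying the weights by $\kappa_0$ gives the required design.

(iii) The active layers must be $0,m-1,m$. The congruence above then holds modulo $s^m$, which gives $N\ge m-1$.

Conversely, let $N\ge m-1$. Lemma 3, with $m+1$ in place of $m$, gives a matrix polynomial $s^{m+1}M_0+s^mM_1+sM_m+M_{m+1}$ with Hurwitz determinant and invertible $M_0$. Take $L_0=M_0^{-1}M_1$, $L_{m-1}=M_0^{-1}M_m$ and $L_m=M_0^{-1}M_{m+1}$, and leave the other layers silent. ∎

### B. Limits of cooperative and undirected designs

The three-layer design above may have negative weights, and the four-layer design is directed. The next result bounds what can be achieved without these features.

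**Proposition 2.** *Consider a stabilising design with $m\ge3$.*

*(i) If it is cooperative and layers $1,\dots,\nu-1$ are silent, with $\nu\ge2$, then*
$$(m+1)N\ge\tfrac19\,2^{(\nu-1)/2}.$$
*In particular, a cooperative design with three active layers has $N\ge2^{m/2}/(18(m+1))$.*

*(ii) If it is undirected and has $\ell$ active layers, then $\ell>\log_4(m+1)$, whatever the value of $N$.*

**Remark 4.** For $m-2\le N<2^{m/2}/(18(m+1))$, the minimum number of active layers in a cooperative stabilising design is therefore exactly four, even with no requirement on the gain margin.

*Proof.* (i) Put $B(s)=\sum_{k\ge\nu}s^{-k}L_k$ and
$$D(s)=\frac{p_1(s)}{s^{mN}\det(sI+L_0)}=\frac{\det(sI+L_0+B(s))}{\det(sI+L_0)}.$$
We show that $\log D$ falls abruptly along the positive axis, and then that this forces $(m+1)N$ to be large.

For $s>0$ and a Laplacian $C$ with weights $c_{ij}\ge0$, let
$$H(s,C)=\log\frac{\det(sI+L_0+C)}{\det(sI+L_0)}.$$
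Regard $sI$ as a set of links to the leader. By Lemma 1, $e^{H}$ is a polynomial in the $c_{ij}$ with nonnegative coefficients and constant term $1$. Hence $H$ is nonnegative and nondecreasing in each $c_{ij}$, and
$$H(s,\rho C)\le e^{H(s,\rho C)}-1\le\rho\big(e^{H(s,C)}-1\big),\qquad 0\le\rho\le1.\tag{8}$$
We also have
$$H(\lambda s,C)\le\lambda H(s,C),\qquad\lambda\ge1.\tag{9}$$
To prove (9), let $R=(sI+L_0+\rho C)^{-1}$ and $R_{N+1,i}=0$. Jacobi's formula gives
$$H(s,C)=\int_0^1\sum_{i,j}c_{ij}(R_{ii}-R_{ji})\,d\rho.$$
The matrix $R$ is the resolvent of the Markov chain that jumps at rates given by the weights of $L_0+\rho C$ and is absorbed at the leader. Let $T_i\in[0,\infty]$ be its hitting time of $i$. By the strong Markov property,
$$R_{ii}-R_{ji}=R_{ii}\,\mathbb E_j\big[1-e^{-sT_i}\big].$$
Here $R_{ii}$ is the Laplace transform of a nonnegative function, so it is nonincreasing in $s$. Since $1-e^{-\lambda x}\le\lambda(1-e^{-x})$ for $x\in[0,\infty]$, inequality (9) follows.

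We have $D(s)\to\infty$ as $s\to0^+$ and $D(s)\to1$ as $s\to\infty$. Choose $s_0>0$ with $D(s_0)=2$. For $\lambda\ge1$, monotonicity, (9) and (8) give
$$0\le\log D(\lambda s_0)\le H\big(\lambda s_0,\lambda^{-\nu}B(s_0)\big)\le\lambda H\big(s_0,\lambda^{-\nu}B(s_0)\big)\le\lambda^{1-\nu}.\tag{10}$$

We finish with a form of the classical two-constants argument. Let $M=(m+1)N$. The function $D$ is a ratio of monic real polynomials of degree $M$ with no zeros in $\operatorname{Re}s>0$. The principal logarithms of their linear factors define an analytic $\log D$ on this half-plane. It is real on the positive axis and satisfies $|\operatorname{Im}\log D|<\pi M$. Therefore
$$F(z)=\tanh\frac{\log D(s_0z)}{4M}$$
is analytic with $|F|<1$ for $\operatorname{Re}z>0$. By (10), $|F(z)|\le\eta:=2^{(1-\nu)/2}/(4M)$ for real $z\ge\sqrt2$.

The function $G(\omega)=F(\sqrt\omega)F(\sqrt{2-\omega})$ is bounded and analytic on $\mathbb C\setminus((-\infty,0]\cup[2,\infty))$. At each finite boundary point one factor has a limit of modulus at most $\eta$, so $\limsup|G|\le\eta$ there. The Phragmén–Lindelöf principle gives $F(1)^2=G(1)\le\eta$. Since $M\ge4$,
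$$F(1)=\tanh\frac{\log2}{4M}\ge\frac1{6M}.$$
Hence $M\ge2^{(\nu-1)/2}/9$. With three active layers, Proposition 1(i) lets us take $\nu=m-1$.

(ii) Each $L_k$ is positive semidefinite, and $L_m$ is positive definite by (6). Suppose that $m+1\ge4^\ell$. Then the $4^{\ell-1}+1$ angles
$$\theta_j=\frac{2\pi j}{m+1},\qquad 0\le j\le4^{\ell-1},$$
lie in $[0,\pi/2]$. For each $j$, record the half-open quadrant containing $(m-k)\theta_j$ for each of the $\ell-1$ active layers $k<m$. By Dirichlet's pigeonhole argument, two angles have the same record. Their difference $\theta\in[2\pi/(m+1),\pi/2]$ satisfies $\cos((m+1)\theta)=1$ and $\cos((m-k)\theta)>0$ for every active $k$.

For $\rho\in[0,1]$, let
$$P_\rho(s)=s^{m+1}I+L_m+\rho\sum_{k<m}s^{m-k}L_k.$$
On the closed rays $\arg s=\pm\theta$, the Hermitian part of $P_\rho(s)$ is at least $L_m$, so $P_\rho(s)$ is invertible. As $\det P_\rho$ is monic of fixed degree, its number of zeros in $|\arg s|<\theta$ does not depend on $\rho$. For $\rho=0$ there are zeros with argument $\pi/(m+1)<\theta$. So $p_1=\det P_1$ has a zero with positive real part, a contradiction. ∎

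### C. Nonlinear agents and heterogeneous delays

A standard high-gain argument carries the designs over to (1) without activating any further layer.

**Proposition 3.** *Fix $n$ and a stabilising design. There are constants $\gamma_0,\tau_0,\lambda_0,K_0>0$ with the following property. Let each $f_i$ be continuous and $c$-Lipschitz in $x_i$, uniformly in $t$. Let $\gamma>\gamma_0c$ and $\tau_{\max}\le\tau_0/\gamma$, and use the weights $\gamma^{k+1}a_{ij}^k$ in (3). Then the stacked vector*
$$X=\big(e,\ \gamma^{-1}(r_1+\bar d),\ \dots,\ \gamma^{-m}(r_m+\bar d^{(m-1)})\big)$$
*satisfies, for all $t\ge t_0$,*
$$\|X(t)\|\le K_0e^{-\lambda_0\gamma(t-t_0)}\sup_{[t_0-\tau_{\max},t_0]}\|X\|+\frac{K_0}{\gamma}\sup_t\|w(t)\|.$$
*In particular, the network is Input-Output Stable in the sense of [1, Definition 1].*

*Proof.* Take $\gamma(t-t_0)$ as the new time variable. The delays, still denoted by $\tau_{ij}$, are then at most $\tau:=\gamma\tau_{\max}\le\tau_0$. Since $\bar d^{(m)}=0$,
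$$\dot X=AX+\varphi+\sum_{i,j}B_{ij}\big(X(t-\tau_{ij})-X(t)\big)+\gamma^{-1}(w,0,\dots,0).$$
Here $\varphi=\gamma^{-1}(f(x,\cdot)-f(x^*,\cdot),0,\dots,0)$. The constant matrices $A$ and $B_{ij}$ depend only on $n$ and the design, and $A$ has characteristic polynomial $p_1^n$.

Choose a norm with $\mu(A)=-\sigma<0$, and let $K$ denote constants depending only on $n$ and the design. Put $\bar w=\gamma^{-1}\sup\|w\|$ and $X_0=\sup_{[-\tau,0]}\|X\|$. For $\gamma_0\ge1$ and $\tau_0\le1$,
$$\|\dot X(t)\|\le K\Big(\sup_{[t-\tau,t]}\|X\|+\bar w\Big).$$
Gronwall's inequality gives $\|X\|\le K(X_0+\bar w)$ on $[-\tau,\tau]$. For $t\ge\tau$, integrating the bound on $\dot X$ over $[t-\tau_{ij},t]$ gives
$$D^+\|X\|\le-\sigma\|X\|+K(\gamma_0^{-1}+\tau_0)\sup_{[t-2\tau,t]}\|X\|+K\bar w.$$
Choose $\gamma_0$ and $\tau_0$ so that $K(\gamma_0^{-1}+\tau_0)\le\sigma/2$, and apply Lemma 2 from time $\tau$. Since $2\tau\le2$, the decay rate is at least the root $\lambda_0>0$ of $\lambda-\sigma+\frac\sigma2e^{2\lambda}=0$. Returning to the original time and norm gives the estimate. The bound on the outputs follows because each $g_i$ is Lipschitz. ∎

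## V. Application example

Consider cubic disturbances, so that $m=4$. By Proposition 1, two agents can leave layer $2$ silent, which one agent cannot do. Take the cooperative design with $L_2=0$ and
$$L_0=\begin{bmatrix}1&0\\-10&10\end{bmatrix},\quad L_1=\begin{bmatrix}201&-200\\-9&10\end{bmatrix},\quad L_3=\begin{bmatrix}210&-200\\0&1\end{bmatrix},\quad L_4=\begin{bmatrix}10&0\\-1&1\end{bmatrix}.$$
With $\omega=s+1/s$, we find
$$\begin{aligned}\det Q(s)&=(1+s)^2(10+s^3)(1+10s^3)+200s^2(1+s^2)^2\\&=s^4\big(10\omega^4+20\omega^3+170\omega^2+41\omega+202\big).\end{aligned}$$
The quartic in $\omega$ passes the Routh–Hurwitz test, since
$$20\cdot170\cdot41=139400>97610=10\cdot41^2+20^2\cdot202.$$
The real parts of $s$ and $\omega$ have the same sign, so $\det Q$ is Hurwitz of degree $8$. The eigenvalues of $L_0$ are $1$ and $10$. As in the proof of Proposition 1(ii), $p_\kappa$ is Hurwitz for all sufficiently large $\kappa$. The two agents then reject arbitrary cubic disturbances with no links in layer $2$.

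## VI. Conclusions and future work

For leader-follower networks of integrators with freely chosen directed graphs, the number of communicating layers need not grow with the degree of the disturbance. For $m\ge3$, the minimum is four with infinite gain margin, attained with nonnegative weights exactly when $N\ge m-2$. Without the gain margin and with signed weights it is three, attained exactly when $N\ge m-1$.

The construction uses weights of very different sizes, and we have not quantified its convergence rate or delay margin. Two existence questions also remain open. We do not know whether three cooperative layers suffice for every $m$ once the network is large enough. Nor do we know whether undirected designs can attain the logarithmic order in Proposition 2(ii).
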